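# Sharp bounds on the restarts and the cost of the seed method for multiple right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the seed method for $AX=B$, with $A$ symmetric positive definite, in exact arithmetic. Suppose that the columns of $B$ lie within distance $d$ of a $k$-dimensional subspace, that each seed is solved to tolerance $\tau$, and that the seed always has the largest residual in the norm the method minimizes. Unless the method has already stopped, the residuals after $2k,3k,4k,\dots$ seeds exceed $d+\tau$ by factors of order at most $\sqrt k,\sqrt{\log k},\sqrt{\log\log k},\dots$, down to a constant. Each of these orders is attained. Hence the worst-case number of seeds needed to reach $C(d+\tau)$, for fixed $C\ge6$, is $k\log^*k+O(k)$. The case $A=I$ gives a sharp comparison between the greedy reduced basis algorithm and Kolmogorov widths. We also bound the total number of matrix–vector products by the logarithmic volume of an ellipsoid enclosing $B$. For condition number bounds $\kappa\ge9$ and sufficiently large dimension, we prove a corresponding lower bound for all randomized algorithms. In that setting the minimal residual form of the seed method is worst-case optimal for each $B$, up to a factor arbitrarily close to one and a constant change of tolerance depending on that factor.

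**Key words.** multiple right-hand sides, seed method, conjugate gradient method, greedy algorithm, Kolmogorov width, matrix–vector complexity

**AMS subject classifications.** 65F10, 65Y20, 41A46

## 1. Introduction

Consider the systems

$$AX=B,\qquad B=[b_1\ \cdots\ b_N],\tag{1}$$

where $A$ is real symmetric of order $n$, scaled so that its spectrum lies in $[1,\kappa]$. The seed method of Smith, Peterson, and Mittra [14] solves one system, the seed, by conjugate gradients (CG), and uses the search directions to improve all the others. It then restarts with a new seed. The projection idea goes back to Parlett [11] and Saad [12]. Simoncini and Gallopoulos [13] use it for nonsymmetric matrices, and Abdel-Rehim, Morgan, and Wilcox [1] solve the seed beyond the required accuracy.

Chan and Wan [5] argue that the method discovers the effective rank of $B$ by itself, so that about $k$ seeds suffice when that rank is $k$. Their Theorem 3.5 and Corollary 3.6 bound the residuals after $k$ seeds. These bounds involve factors of $2^k$, as well as Lanczos coefficients that need not be small when a seed has converged. Two questions therefore remain. How many seeds does effective rank $k$ really require? Could another method make better use of the closeness of the right-hand sides?

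The first question is nontrivial even for $A=I$. With the largest residual as seed, the method is then QR factorization with column pivoting, or equivalently the greedy algorithm of reduced basis methods. Let $\sigma_t$ be the largest residual after $t$ seeds, and let

$$d_k=\min_{\dim V\le k}\ \max_j\ \operatorname{dist}(b_j,V)$$

be the Kolmogorov width of the right-hand sides. Improving on Buffa et al. [4], Binev et al. [2] proved $\sigma_k\le2^{k+1}d_k/\sqrt3$ and showed that the factor $2^k$ is necessary. DeVore, Petrova, and Wojtaszczyk [8] proved $\sigma_{2k}\le\sqrt{2\sigma_0d_k}$. Combining and iterating their inequalities gives $\sigma_t=O(d_k)$ after $O(k\log k)$ steps. We know of no earlier result that decides whether $O(k)$ steps suffice.

We show that they do not, and we find the correct number. Define

$$\ell_0(k)=\max\{e,k\},\qquad \ell_{h+1}(k)=\max\{e,\log\ell_h(k)\},$$

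and let $\log^*k$ be the least $h$ with $\ell_h(k)=e$. Suppose that each seed has the largest residual in the minimized norm and is solved to tolerance $\tau$. Then for every $A$, as long as the method has not stopped,

$$\sigma_{(h+2)k-1}\le3.5\sqrt{\ell_h(k)}\,(d_k+\tau),\qquad h=0,1,2,\dots.$$

This is sharp up to an absolute constant. For $k\le3.8\times10^6$, it gives the level $6(d_k+\tau)$ in fewer than $4k$ seeds. Yet no fixed multiple of $k$ works for all $k$, even when $B$ has rank exactly $k$. The proof adds a graded row scaling to the triangular matrix of [2] and the determinant argument of [8]. It also allows inexact solves and projections that are not mutually orthogonal.

For the second question, recall that a single system needs order $\sqrt\kappa\log(1/\varepsilon)$ products with $A$ in high dimension. This is due to Nemirovsky and Yudin [10] for deterministic algorithms and to Dereziński, Epperly, and Meyer [7] for randomized ones. We identify the quantity that replaces $\log(1/\varepsilon)$ for an arbitrary $B$. It is the logarithm of the volume of the smallest centered ellipsoid containing the right-hand sides and the $\varepsilon$-ball, relative to that ball. For $\kappa\ge9$ and large $n$, our upper and lower bounds agree in the leading constant, up to a constant change of tolerance. The lower bound uses the Wishart conditioning technique of Braverman et al. [3].

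Section 2 describes the method. Section 3 treats the number of restarts and section 4 the total cost. Section 5 gives examples, and section 6 concludes.

Arithmetic is exact throughout. Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. Tolerances are absolute; relative ones are obtained by scaling the columns of $B$.

## 2. Single seed method

We measure residuals with an inner product $\langle\cdot,\cdot\rangle$ and its norm $|\cdot|$. There are two choices.

- In the *Galerkin form*, $\langle x,y\rangle=x^TA^{-1}y$ and the seed is solved by CG. The updates are those of [5], and $|r|$ is the $A$-norm of the error.
- In the *minimal residual form*, $\langle x,y\rangle=x^Ty$ and the seed is solved by conjugate residuals.

In both forms $|x|\le\|x\|$, and each step costs one product with $A$. The target tolerance is $\varepsilon>0$, and seeds are solved to a tolerance $\tau$ with $0\le\tau\le\varepsilon$.

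```
x_j = 0, r_j = b_j for all j
for t = 1, 2, ... while some |r_j| > ε
    select a seed j_t with |r_{j_t}| > ε
    repeat
        p = next search direction for the seed system
        for all j
            α = <Ap, r_j> / <Ap, Ap>
            x_j = x_j + α p,   r_j = r_j - α Ap
    until |r_{j_t}| <= τ
```

Suppose that seed $t$ takes $m_t$ steps and generates the Krylov subspace $K_t$. Let $P_t$ be the $\langle\cdot,\cdot\rangle$-orthogonal projector onto $AK_t$. The vectors $Ap$ within one run are mutually orthogonal. So the residual of system $j$ after $t$ seeds is $R_tb_j$, where

$$R_0=I,\qquad R_t=(I-P_t)R_{t-1},\qquad |R_tb_{j_t}|\le\tau.\tag{2}$$

Residuals never increase, so solved nonseed systems may be dropped without changing the run. We put $\sigma_t=\max_j|R_tb_j|$. For $0<\gamma\le1$, the seeds are called *$\gamma$-greedy* if

$$|R_{t-1}b_{j_t}|\ge\gamma\,\sigma_{t-1}\quad\text{for all }t.\tag{3}$$

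They are *greedy* if $\gamma=1$.

## 3. Analysis of the number of restarts

### 3.1. Triangular connection

The Krylov subspaces of different seeds need not be conjugate. Nevertheless, a run can be summarized by one triangular matrix.

**Lemma 3.1.** *Suppose that $\nu$ seeds have been solved. There are a matrix $Q\in\mathbb R^{\nu\times n}$ with $\|Q\|\le1$ and an upper triangular $U\in\mathbb R^{\nu\times\nu}$ such that*

*(a) column $t$ of $U$ is within Euclidean distance $\tau$ of $Qb_{j_t}$;*

*(b) $\sum_{i\ge t}u_{il}^2\le\sigma_{t-1}^2$ for all $t$ and $l$;*

*(c) $u_{tt}\ge0$ and $u_{tt}^2\ge|R_{t-1}b_{j_t}|^2-\tau^2$.*

*Proof.* Let $q_t$ be $P_tR_{t-1}b_{j_t}$ normalized in $|\cdot|$, and define $(Qb)_t=\langle q_t,R_{t-1}b\rangle$. Since $q_t$ lies in the range of $P_t$,

$$(Qb)_t^2\le|P_tR_{t-1}b|^2=|R_{t-1}b|^2-|R_tb|^2.$$

Summing gives

$$\sum_{i\ge t}(Qb)_i^2\le|R_{t-1}b|^2.\tag{4}$$

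The case $t=1$ shows $\|Q\|\le1$. Let $U$ be the upper triangular part of $Q[b_{j_1}\cdots b_{j_\nu}]$. By (4) and (2), the discarded part of column $t$ has norm at most $|R_tb_{j_t}|\le\tau$. This proves (a), and (b) also follows from (4). Finally, $u_{tt}=|P_tR_{t-1}b_{j_t}|$, which gives (c). ∎

### 3.2. Rate of convergence of the nonseed systems

The next lemma says that the size of $k$ consecutive pivots is controlled by the *number of scales* occupied by the preceding $k$ pivots.

**Lemma 3.2.** *Let $U$ be upper triangular of order $2k$, let $s_1\ge\dots\ge s_{2k}>0$, and let $\beta>0$. Assume that*

$$u_{tt}\ge\beta s_t,\qquad\sum_{i\ge t}u_{il}^2\le s_t^2\qquad\text{for all }t,l.$$

*Assume also that $\operatorname{rank}(U-E)\le k$ for some $E$ whose columns have norm at most $\delta$. Let $X$ and $X'$ be the geometric means of $s_1^2,\dots,s_k^2$ and of $s_{k+1}^2,\dots,s_{2k}^2$. Then*

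$$X'\le\frac{4\delta^2}{\beta^4}\min\Big\{k,\ e\Big(1+\log\frac X{X'}\Big)\Big\}.$$

*Proof.* By homogeneity we may take $s_k=1$, so that $X'\le1\le X$. For $a\ge0$ let

$$D=\operatorname{diag}\big(\max\{s_t,1\}^{-1-a}\big).$$

Then $\|D\|\le1$. Let $\Omega$ be the largest squared norm of a column of $DU$.

If $a=0$, each of the first $k-1$ entries of a column contributes at most one. The remaining entries together contribute at most one. Hence $\Omega\le k$.

If $a>0$, let $u$ be a column of $U$. The set $\{t:s_t^2\le x\}$ is a final segment of the indices, so the sum of $u_t^2$ over it is at most $x$. Therefore

$$\|Du\|^2=\int_1^\infty(1+a)x^{-2-a}\sum_{t:\,s_t^2\le x}u_t^2\,dx\le\int_1^\infty(1+a)x^{-1-a}\,dx,$$

and $\Omega\le1+1/a$.

Choose an orthogonal matrix $[Z_1\ Z_2]$, with $k$ columns in each block, such that $(U-E)Z_2=0$. Hadamard's inequality and the arithmetic–geometric mean inequality give

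$$\det(DU)^2\le\Big(\frac{\|DUZ_1\|_F^2}k\Big)^k\Big(\frac{\|DEZ_2\|_F^2}k\Big)^k\le(2\Omega)^k(2\delta^2)^k.$$

Since $DU$ is triangular, we also have $\det(DU)^2\ge\beta^{4k}X^{-ak}(X')^k$. Thus

$$X'\le4\delta^2\beta^{-4}\,\Omega\,X^a.$$

The choice $a=0$ gives the first bound. The choice $a=1/\log X$ gives $\Omega X^a\le e(1+\log X)$; if $X=1$, let $a\to\infty$ instead. The second bound follows because $X'\le1$. ∎

**Theorem 3.3.** *Let $k\ge1$ and $h\ge0$. If the method uses at least $(h+2)k$ seeds and they are $\gamma$-greedy, then*

$$\sigma_{(h+2)k-1}\le3.5\,\gamma^{-2}\sqrt{\ell_h(k)}\,(d_k+\tau).\tag{5}$$

*Proof.* Suppose that (5) fails. Then it still fails with $d_k+\tau$ replaced by some $\delta>d_k+\tau$. Put $s_t=\sigma_{t-1}$ for $t\le\nu=(h+2)k$. These numbers are nonincreasing and exceed $3.5\sqrt e\,\gamma^{-2}\delta\ge5\tau/\gamma$. By (3) and Lemma 3.1(c),

$$u_{tt}\ge\beta s_t,\qquad\beta^2=0.96\,\gamma^2.$$

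By Lemma 3.1(a), the columns of $U$ are within $\delta$ of a subspace of dimension at most $k$. The same is then true of each principal submatrix. So Lemma 3.2 applies to any $2k$ consecutive indices.

Let $X_i$ be the geometric mean of $s_t^2$ over $(i-1)k<t\le ik$, and let $Y_i=\beta^4X_i/(4e\delta^2)$. Lemma 3.2 gives

$$Y_2\le k/e,\qquad Y_{i+1}\le1+\log Y_i-\log Y_{i+1}.$$

The second inequality implies $Y_{i+1}\le\max\{e,\log Y_i\}$. By induction, $Y_{h+2}\le\ell_h(k)$. Hence

$$s_\nu^2\le X_{h+2}\le\frac{4e}{0.96^2\gamma^4}\,\ell_h(k)\,\delta^2<3.5^2\gamma^{-4}\ell_h(k)\,\delta^2,$$

a contradiction. ∎

**Corollary 3.4.** *If $k\ge1$, the seeds are $\gamma$-greedy, and $6(d_k+\tau)\le\gamma^2\varepsilon$, then the method stops after fewer than $(2+\log^*k)k$ seeds.*

*Proof.* Otherwise apply (5) with $h=\log^*k$. Since $3.5\sqrt e<6$, all systems were solved before seed number $(h+2)k$ was selected, which is impossible. ∎

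*Remarks.*

1. The proof of (5) uses only (2), (3), and $|x|\le\|x\|$. So (5) also holds for nonsingular nonsymmetric $A$ when seeds are solved by unrestarted GMRES and the other residuals are minimized over the same subspace.
2. For the same reason, (5) holds with $\tau=0$ for the weak greedy algorithm [2] on any compact subset of a real Hilbert space.
3. In the Galerkin form one usually selects and tests with the computable norm $\|\cdot\|$. Since $|r|\le\|r\|\le\sqrt\kappa|r|$, selecting the largest Euclidean residual satisfies (3) with $\gamma=\kappa^{-1/2}$. The count in Corollary 3.4 then holds if $6\kappa^{3/2}(d_k+\tau)\le\varepsilon$.

### 3.3. Sharpness

Either of the two error sources, $d_k$ or $\tau$, can produce the iterated logarithm by itself.

**Theorem 3.5.** *Suppose that $\ell_h(k)\ge10^6$, and put $N=(h+2)k$ and $\omega=\sqrt{\ell_h(k)}/600$. For either form of the method, there are problems with $N$ right-hand sides of each of the following kinds:*

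*(a) $A=I$, $d_k\le1$, and $\tau=0$;*

*(b) the spectrum of $A$ lies in $[1,5/3]$, $\operatorname{rank}B=k$, and $\tau=1$.*

*For these problems and every target $\varepsilon$ with $\tau\le\varepsilon\le\omega$, greedy selection uses all $N$ systems as seeds, however ties are broken, and $\sigma_{N-1}>\omega$.*

The examples consist of $J=h+2$ rounds of $k$ seeds. The seeds of one round occupy many scales, and each scale leaves an error of order one in the later systems. These errors add in squares and become the residuals of the next round.

*Proof.* **Step 1: the scales.** Let $T_m$ be the Chebyshev polynomial and put $c(m)=\sqrt2\,T_m(4)$ for $m\ge1$. Then

$$c(1)^2=32,\qquad4c(m)\le c(m+1)\le8c(m),\qquad4^m\le c(m)\le8^m.$$

Set $H_1=k$ and $H_{i+1}=\lfloor(\log_2H_i-7)/12\rfloor$ for $1\le i\le h$. By induction $H_{i+1}\ge\ell_i(k)/20$ for $0\le i\le h$, because $H_i\ge\ell_{i-1}(k)/20$ implies $H_{i+1}\ge0.12\,\ell_i(k)-2$.

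Put $\mu_i=2H_i$ for $i<J$. Let $\mu_J$ be the largest $m$ with $128c(m)^2\le H_{J-1}$; it exists because $H_{J-1}\ge4096$. With $\Lambda_i=c(\mu_i)$, these choices give

$$128\Lambda_{i+1}^2\le H_i,\qquad3\mu_{i+1}\le\mu_i\quad(i<J),\qquad\Lambda_J>\sqrt{\ell_h(k)}/405.\tag{6}$$

**Step 2: the coordinates.** In round $i$, each index $l\in\{1,\dots,k\}$ receives a label $m_{il}$. In round $J$ all labels equal $\mu_J$. For $i<J$, split the indices into blocks with sizes in $[H_i,2H_i)$. Label each block from $\{H_i+1,\dots,2H_i\}$, using no label more than twice within a block.

Let $O_i$ be block diagonal, with an orthogonal discrete cosine matrix on each block. Its entries have modulus at most $\sqrt{2/H_i}$. So for each label $m$,

$$\sum_{l:\,m_{il}=m}|(O_ix)_l|\le\sqrt{8/H_i}\,\|x\|_1.\tag{7}$$

Let $C_i=\operatorname{diag}(c(m_{il}))$. Each system has coordinate vectors $x^{(1)},\dots,x^{(J)}\in\mathbb R^k$, related by

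$$x^{(i)}=C_iO_ix^{(i+1)}.$$

The systems are indexed by pairs $(i,l)$, and system $(i,l)$ is determined by $x^{(i)}=a_{il}e_l$. We take $a_{il}=\sqrt{c(m_{il})^2-1}$ in case (a) and $a_{il}=c(m_{il})$ in case (b). In both cases $0.98\,c(m_{il})\le a_{il}\le c(m_{il})$.

We claim that a system belonging to a round later than $i$ satisfies

$$\|x^{(i+1)}\|_1\le\Lambda_{i+1},\qquad\sum_{l:\,m_{il}\le m}|x^{(i)}_l|\le c(m)/3\quad\text{for all }m.\tag{8}$$

The first inequality holds by definition for systems of round $i+1$. Whenever it holds, (6) and (7) bound the sum of $|x_l^{(i)}|$ over label $m$ by $c(m)/4$, and a geometric sum gives the second inequality. That in turn gives $\|x^{(i)}\|_1\le\Lambda_i$. So (8) follows by downward induction on $i$.

**Step 3: the order of selection.** During round $i$, call $l$ *processed* once $(i,l)$ has been a seed. The *current coordinates* $\tilde x$ of a system are obtained from $x^{(i)}$ by dividing each processed entry by $c(m_{il})$. At the end of a round $i<J$ they equal $O_ix^{(i+1)}$.

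Let $m$ be the largest label of an unprocessed index. The systems not yet selected are of three types:

- systems of round $i$ with label $m$, for which $\|\tilde x\|=a_{il}\ge0.98\,c(m)$;
- other systems of round $i$, for which $\|\tilde x\|\le c(m)/4$;
- systems of later rounds, for which (8) gives $\|\tilde x\|\le c(m)/3+\Lambda_{i+1}\le c(m)/2$.

The last inequality uses $\Lambda_{i+1}\le H_i$ and $c(m)\ge4^{H_i+1}$. We now realize these coordinates so that every greedy seed is of the first type.

**Step 4: case (a).** Let $b_j=(x_j^{(1)},e_j)\in\mathbb R^k\oplus\mathbb R^N$. Then $d_k\le1$. For $A=I$ each seed is solved in one step, and the method is Gram–Schmidt orthogonalization.

Let the columns of $Z$ be the vectors $x^{(1)}$ of the earlier seeds. An unselected system with first coordinate vector $x$ has squared residual

$$1+\min_y\big(\|x-Zy\|^2+\|y\|^2\big)=1+x^T(I+ZZ^T)^{-1}x.\tag{9}$$

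Write $x^{(1)}=\Gamma_ix^{(i)}$, where $\Gamma_1=I$ and $\Gamma_{i+1}=\Gamma_iC_iO_i$. Suppose that $I+ZZ^T=\Gamma_i\Gamma_i^T$ at the start of round $i$, as is true for $i=1$. Seed $(i,l)$ adds $(c(m_{il})^2-1)\Gamma_ie_le_l^T\Gamma_i^T$ to this matrix. Thus (9) equals $1+\|\tilde x\|^2$ throughout the round, and the round ends with the matrix $\Gamma_iC_i^2\Gamma_i^T=\Gamma_{i+1}\Gamma_{i+1}^T$.

By Step 3, every greedy seed is of the first type. The last one has residual $\Lambda_J>\omega$, and the earlier ones have residuals at least as large.

**Step 5: case (b).** Consider the Galerkin form first. Regard vectors as $\mathbb R^k$-valued functions on the $6k+1$ angles $\theta=2\pi s/(6k+1)$. Normalize the Euclidean inner product as an average over $\theta$. Let $A$ be multiplication by $(4-\cos\theta)/3$, and let $b_j$ be the constant function $x_j^{(1)}$. Then $\operatorname{rank}B=k$ and

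$$0.77\|r\|\le|r|\le\|r\|.\tag{10}$$

We show by induction that the residuals at the start of round $i$ are $F_i(\theta)x^{(i)}$, where the $k\times k$ matrix function $F_i$ satisfies

$$\operatorname{avg}(fF_i^TF_i)=\operatorname{avg}(f)\,I\quad\text{for all cosine polynomials }f\text{ of degree at most }3\mu_i.\tag{11}$$

Since $3\mu_i\le6k$, the average of such an $f$ is its constant term. For $i=1$ we take $F_1=I$.

Within round $i$ we maintain that the residuals equal $F_i(\theta)D(\theta)\tilde x$. Here $D$ is diagonal, with entry $\sqrt2\cos(m_{il}\theta)$ for processed $l$ and entry $1$ otherwise. By (11), such a residual has Euclidean norm $\|\tilde x\|$. Earlier seeds have $|r|\le1$. So Step 3 and (10) force the next seed $(i,l)$ to be of the first type.

This seed has residual $c(m_{il})F_ie_l$. For $1\le m\le m_{il}$, its Krylov subspace after $m$ steps is

$$K=\{q(\cos\theta)F_ie_l:\deg q<m\}.$$

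In the residual of any system, replace $D_{ll}=1$ by

$$T_m(\cos\theta)/T_m(4)=\sqrt2\cos(m\theta)/c(m).$$

The change lies in $AK$, because $1-T_m(z)/T_m(4)$ is divisible by $4-z$. The result is Euclidean-orthogonal to $K$ by (11). It is therefore the Galerkin residual.

In particular, the seed residual after $m$ steps has Euclidean norm $c(m_{il})/c(m)$. This is at least $4$ for $m<m_{il}$ and equals $1$ for $m=m_{il}$. By (10) the run takes exactly $m_{il}$ steps, and the form $F_iD\tilde x$ is preserved.

At the end of a round $i<J$, set $F_{i+1}=F_iDO_i$. Let $f$ have degree at most $3\mu_{i+1}\le\mu_i$. By (11), $\operatorname{avg}(fDF_i^TF_iD)$ is diagonal, with entries

$$\operatorname{avg}\big(f\,(1+\cos2m_{il}\theta)\big)=\operatorname{avg}(f),$$

because $2m_{il}>\mu_i$. This proves (11) for $i+1$. Every seed has $|r|\ge0.77\Lambda_J>\omega$, as required.

For the minimal residual form, replace $B$ by $A^{-1/2}B$. This multiplies all residuals by $A^{-1/2}$ and leaves the numbers $|r|$ unchanged. ∎

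When $\ell_h(k)<10^6$, orthonormal right-hand sides with $A=I$ and $\tau=0$ already attain (5), for $\gamma=1$, up to an absolute constant.

**Corollary 3.6.** *Fix $C\ge6$. Among problems with $d_k+\tau\le\varepsilon/C$, the largest number of greedy seeds is $k\log^*k+O(k)$, where the implied constant depends only on $C$. This remains true if we require $A=I$, or instead require $\operatorname{rank}B=k$.*

*Proof.* The upper bound is Corollary 3.4. For the lower bound, use Theorem 3.5 with $\varepsilon=C$ and the largest $h$ such that $\ell_h(k)\ge(600C)^2$. Then $\log^*k-h$ is bounded in terms of $C$. If there is no such $h$, then $\log^*k$ itself is bounded in terms of $C$. ∎

In particular, there is no constant $C$ such that the greedy algorithm in Hilbert space always satisfies $\sigma_{Ck}\le Cd_k$.

## 4. Analysis of the total cost

Later seeds start from small residuals and are cheap, so the number of seeds does not determine the cost. For $\kappa>1$ define

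$$g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$

$$L(B,\varepsilon)=\min\Big\{-\tfrac12\log\det M:\ 0\prec M\preceq I,\ \ b_j^TMb_j\le\varepsilon^2\text{ for all }j\Big\}.$$

Note that $g\ge2/\sqrt\kappa$. The ellipsoid $x^TMx\le\varepsilon^2$ contains the right-hand sides and the $\varepsilon$-ball, and its volume is $(\det M)^{-1/2}$ times that of the ball. For a single unit vector and $\varepsilon<1$, we have $L=\log(1/\varepsilon)$.

### 4.1. Cost of the seed method

The next argument resembles the log-determinant bounds of sequential design [15].

**Theorem 4.1.** *Let $0<\tau\le\varepsilon/2$, and let the seeds be chosen in any order. For every $\delta>0$, the number $\nu$ of seeds and the total number $T_{\rm seed}$ of products satisfy*

$$\nu\log\frac{\sqrt3\,\varepsilon}{2(\delta+\tau)}\le L(B,\delta),\qquad T_{\rm seed}\le\frac{L(B,\delta)}g+\nu\Big(1+\frac1g\log\frac{3(\delta+\tau)}\tau\Big).\tag{12}$$

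*Proof.* Take $Q$ and $U$ from Lemma 3.1, let $M$ attain $L(B,\delta)$, and put

$$H=I+Q(M^{-1}-I)Q^T.$$

Since $\|Q\|\le1$, we have $H\succeq I$, $H\succeq QM^{-1}Q^T$, and $\det H\le\det M^{-1}$. The second relation gives $\|H^{-1/2}Qb_j\|\le\|M^{1/2}b_j\|\le\delta$. By Lemma 3.1(a), the columns of $H^{-1/2}U$ have norm at most $\delta+\tau$. Hadamard's inequality yields

$$\prod_{t=1}^\nu u_{tt}\le(\delta+\tau)^\nu e^{L(B,\delta)}.\tag{13}$$

Let $a_t=|R_{t-1}b_{j_t}|>\varepsilon\ge2\tau$. Lemma 3.1(c) gives $u_{tt}\ge\sqrt3\,a_t/2$, which proves the first inequality in (12).

By the Chebyshev bound, the seed residual after $m$ steps is at most $2e^{-gm}a_t$. Hence

$$m_t\le1+g^{-1}\log(2a_t/\tau)\le1+g^{-1}\log(3u_{tt}/\tau).$$

Summing and using (13) proves the second inequality. ∎

### 4.2. A lower bound for all algorithms

Consider randomized algorithms that know $B$, $\varepsilon$, and $\kappa$, and that access $A$ through at most $T$ products with adaptively chosen vectors. Other computation and storage are free. Such an algorithm is *successful* if, for every symmetric $A$ with spectrum in $[1,\kappa]$, its output satisfies $\max_j\|b_j-A\hat x_j\|\le\varepsilon$ with probability at least $1/2$.

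Let $T^*(B,\varepsilon)$ be the least $T$ for which a successful algorithm exists. The model includes block CG and the block seed method of [5], with a block product counted column by column.

**Theorem 4.2.** *For each $0<\eta\le1/2$ there is a constant $C_\eta$ with the following property. If $\kappa\ge9$, $r=\operatorname{rank}B\ge1$, and*

$$n\ge C_\eta\,\kappa\,\big(r+\log N+\sqrt\kappa\,L(B,\varepsilon)\big),\tag{14}$$

*then*

$$T^*(B,\varepsilon)\ge\frac{L(B,30\varepsilon/\sqrt\eta)}{(1+\eta)\,g}.$$

We use three standard facts. Let $G$ be a $d\times p$ standard Gaussian matrix with $p\ge d$, so that $S=GG^T$ is Wishart with $p$ degrees of freedom.

- **(W1)** With probability at least $1-2e^{-s^2/2}$, all singular values of $G$ are within $\sqrt d+s$ of $\sqrt p$ [6]. The case $d=1$ gives concentration of $\chi^2$ variables.
- **(W2)** If $E$ is fixed and has $r$ orthonormal columns, then $(E^TS^{-1}E)^{-1}$ is Wishart with $p-d+r$ degrees of freedom [9, section 3.2].
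- **(W3)** For a fixed unit vector $v$, we have $Sv=\alpha v+\sqrt\alpha\,\zeta$, where $\alpha\sim\chi_p^2$ and $\zeta$ is standard Gaussian on $v^\perp$. The matrix $S-Svv^TS/\alpha$ is Wishart on $v^\perp$ with $p-1$ degrees of freedom. This matrix, $\alpha$, and $\zeta$ are independent [9, section 3.2].

*Proof.* Suppose that a successful algorithm uses $T$ products, with $T$ below the stated bound. Then $T\le\sqrt\kappa\,L(B,\varepsilon)$, so

$$n\ge C_\eta\kappa(r+T+\log N).\tag{15}$$

Call an event *likely* if it has probability at least $0.99$ once $C_\eta$ is large enough.

**Step 1: the random matrix.** Put $\rho=e^{-(1+\eta/2)g}$. Since $g\le\log2$, we have $\rho\ge0.42$, and $1-\rho$ is of order $\kappa^{-1/2}$. Also $\sqrt\kappa=\coth(g/2)$, and the derivative of $\log\coth x$ with respect to $\log x$ is at most $-0.88$ for $0<x\le\frac58\log2$. It follows that

$$\Big(\frac{1+\rho}{1-\rho}\Big)^2\le e^{-\eta/2}\kappa.\tag{16}$$

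Write $\mathbb R^n=\mathbb R^r\oplus\mathbb R^d$, with the columns of $B$ in the first summand. Let $p=\lceil d/\rho^2\rceil$ and $W=GG^T/p$. Fix $E\in\mathbb R^{d\times r}$ with orthonormal columns. By (W1) and (W2), it is likely that

$$e^{-\eta/10}(1-\rho)^2I\preceq W\preceq e^{\eta/10}(1+\rho)^2I,\qquad EE^T\preceq\frac2{1-\rho}W.\tag{17}$$

Set $\lambda=e^{-\eta/5}(1-\rho)^2$ and $\xi^2=\eta/(44(1-\rho))$. Define a symmetric matrix $\tilde A$ by

$$x^T\tilde Ax=2\lambda\|u+\xi E^Tw\|^2+w^TWw,\qquad x=(u,w).$$

Assume (17). Then $W-\lambda I\succeq(\eta/11)W\succeq2\lambda\xi^2EE^T$. Together with $2\|u+z\|^2\ge\|u\|^2-2\|z\|^2$, this gives $\tilde A\succeq\lambda I$. In the other direction,

$$x^T\tilde Ax\le4\lambda\|u\|^2+(\|W\|+\eta/11)\|w\|^2\le\kappa\lambda\|x\|^2,$$

because (16) gives $\kappa\lambda\ge e^{3\eta/10}(1+\rho)^2\ge\|W\|+\eta/5$.

We run the algorithm on $A=\tilde A/\lambda$. The solution of $\tilde Ax=(b_j,0)$ has second component $w_j=-\xi W^{-1}Eb_j$. Let $\hat w_j$ be the second component of $\hat x_j/\lambda$. If (17) holds and the output meets the tolerance, then

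$$(\hat w_j-w_j)^TW(\hat w_j-w_j)\le\varepsilon^2/\lambda\qquad\text{for all }j.\tag{18}$$

Thus (18) has probability at least $0.49$.

**Step 2: what the products reveal.** A product with $A$ can be computed from one product with $W$. After conditioning on the algorithm's random choices, we may assume that it makes exactly $T$ products with $W$, at adaptively chosen orthonormal vectors $v_1,\dots,v_T$. Let $V_t=\operatorname{span}\{v_1,\dots,v_t\}$. Starting from $S_0=W$ and $\Pi_0=E$, define

$$v_t+z_t=\frac{S_{t-1}v_t}{v_t^TS_{t-1}v_t},\qquad\Phi_t=I-(v_t+z_t)v_t^T,$$

$$S_t=\Phi_tS_{t-1},\qquad\Pi_t=\Phi_t\Pi_{t-1}.$$

The matrix $S_t$ is a Schur complement, and $0\preceq S_t\preceq W$. The first $t$ answers determine $W-S_t$ and $\Pi_t$, and the range of $\Pi_t$ lies in $V_t^\perp$.

As in [3], we apply (W3) inductively. Conditionally on the first $t$ answers, $pS_t$ is Wishart on $V_t^\perp$ with $p-t$ degrees of freedom. Conditionally on the first $t-1$ answers, $z_t$ is a standard Gaussian vector on $V_t^\perp$ divided by the square root of an independent $\chi^2_{p-t+1}$ variable.

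**Step 3: accurate output forces $\Pi_Tb_j$ to be small.** Let $y=S_Tw_j=-\xi\Pi_Tb_j$, and let $w$ be the projection of $\hat w_j$ onto $V_T^\perp$. Both vectors are determined by the answers. The left side of (18) is at least

$$y^TS_T^+y-2y^Tw+w^TS_Tw,$$

where $S_T^+$ is the pseudoinverse. Conditionally on the answers, the first term is distributed as $p\|y\|^2/\chi^2_{p-d+1}$ by (W2), and the last as $\|w\|^2\chi^2_{p-T}/p$. By (15) and a union bound, it is likely that for all $j$

$$y^TS_T^+y\ge\frac{0.99\|y\|^2}{1-\rho^2},\qquad w^TS_Tw\ge0.99\|w\|^2.$$

Since $\rho\ge0.42$, the left side of (18) is then at least

$$\Big(\frac{0.99}{1-\rho^2}-\frac1{0.99}\Big)\|y\|^2\ge\frac{\|y\|^2}{14(1-\rho)}.$$

Substituting the values of $\xi$ and $\lambda$, we find that on this event (18) implies

$$\|\Pi_Tb_j\|\le30\varepsilon/\sqrt\eta\qquad\text{for all }j.\tag{19}$$

**Step 4: one product removes little volume.** Let $Y_t$ be the projection of the range of $\Pi_{t-1}$ onto $V_t^\perp$. It has dimension at most $r$ and is determined before answer $t$ arrives. Write $z_t=z_t'+z_t''$, with $z_t'\in Y_t$ and $z_t''\perp Y_t$.

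The space $Y_t\oplus\operatorname{span}\{v_t\}$ contains the range of $\Pi_{t-1}$. On this space, $\Phi_t$ fixes $Y_t$ pointwise and sends $v_t$ to $-z_t$. So its restriction has at most one singular value below one, and that value is at least $\min\{1,\|z_t''\|\}-\|z_t'\|$.

By $\chi^2$ concentration and a union bound, it is likely that for all $t\le T$

$$\min\{1,\|z_t''\|\}-\|z_t'\|\ge\rho-C\sqrt{(r+T)/n}\ge e^{-(1+\eta)g}.$$

Here $C$ is absolute. The last inequality uses (15) and the fact that $\rho-e^{-(1+\eta)g}$ is at least an absolute constant times $\eta/\sqrt\kappa$.

On this event, each $\Phi_t$ multiplies volumes of every dimension in the range of $\Pi_{t-1}$ by at least $e^{-(1+\eta)g}$. Hence the singular values of $\Pi_T$ that are below one have product at least $e^{-(1+\eta)gT}$.

With positive probability, (18) and the likely events of Steps 3 and 4 occur together. For such an outcome, form $M$ by capping the eigenvalues of $\Pi_T^T\Pi_T$ at one, and extend it by the identity on $\mathbb R^d$. By (19), $M$ is admissible at tolerance $30\varepsilon/\sqrt\eta$. Therefore $L(B,30\varepsilon/\sqrt\eta)\le(1+\eta)gT$, contrary to our assumption. ∎

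### 4.3. Optimality of the seed method

**Corollary 4.3.** *Let $\kappa\ge9$, $B\ne0$, and $0<\eta\le1/2$, and use the minimal residual form.*

*(a) Let the seeds be greedy with $\tau=\varepsilon/12$, and let $k\ge1$ satisfy $d_k\le\varepsilon/12$. If (14) holds, then for an absolute constant $C$,*

$$T_{\rm seed}\le(1+\eta)\,T^*(B,\varepsilon)+C\sqrt\kappa\,\log(1/\eta)\,(2+\log^*k)\,k.$$

*(b) Let the seeds be chosen in any order with $\tau=12^{-1/\eta}\varepsilon/3$, and put $\varepsilon'=\sqrt\eta\,\tau/30$. If (14) holds with $\varepsilon'$ in place of $\varepsilon$, then*

$$T_{\rm seed}\le(1+\eta)\,\frac{L(B,\tau)}g\le(1+\eta)^2\,T^*(B,\varepsilon').$$

*Proof.* For (a), take $\delta=30\varepsilon/\sqrt\eta$ in (12). Bound $\nu$ by Corollary 3.4 and $L(B,\delta)$ by Theorem 4.2.

For (b), take $\delta=\tau$. The first inequality in (12) gives $\nu\log12\le\eta L(B,\tau)$. Since $g\le\log2$, the second gives $gT_{\rm seed}\le L(B,\tau)+\nu\log12$. Now apply Theorem 4.2 at tolerance $\varepsilon'$. ∎

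The method needs no knowledge of $k$, $\kappa$, or the ellipsoid. The comparison holds for each $B$ separately, but it is a worst-case statement over $A$. It does not exclude the further gains from superconvergence or blocking that Chan and Wan observe for particular spectra.

## 5. Examples

*Example 1 (exact rank).* The cubic family in [5, Example 2] has rank four, and $\log^*4=1$. With greedy seeds and $\tau\le\varepsilon/6$, Corollary 3.4 guarantees at most eleven seeds. This holds for every $A$ and for any number and placement of sample points.

*Example 2 (the order of the seeds).* Let $A=I$, $\tau=0$, $\varepsilon=6$, and $b_j=(6^j,e_j)\in\mathbb R\oplus\mathbb R^N$. Then $d_1\le1$, so greedy selection needs one seed. In the natural order, (9) shows that system $j$ has squared residual

$$1+\frac{36^j}{1+36+\dots+36^{j-1}}>36$$

when its turn comes. All $N$ systems then become seeds. So Corollary 3.4 needs a selection rule, although Theorem 4.1 does not.

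*Example 3 (finite smoothness).* Suppose that $d_0\le1$ and $d_k\le k^{-s}$ for $k\ge1$, with $s>0$, and let $\varepsilon<1$. Let $V_i$ be the sum of optimal subspaces for the widths $d_1,d_2,d_4,\dots,d_{2^i}$, with $V_{-1}=\{0\}$. Let $I$ be the least integer with $2^{-Is}\le\varepsilon/2$.

Take $M$ equal to $2^{-(2s+1)(I-i+1)}$ on $V_i\ominus V_{i-1}$ for $0\le i\le I$, and to the identity on $V_I^\perp$. The component of $b_j$ in $V_i\ominus V_{i-1}$ has norm at most $2^{-(i-1)s}$, so $b_j^TMb_j\le2\cdot2^{-2Is}\le\varepsilon^2$. Hence

$$L(B,\varepsilon)\le(2s+1)\sum_{i=0}^I2^i(I-i+1)=O(\varepsilon^{-1/s}).$$

Apply this estimate at tolerance $\varepsilon/12$ and use Theorem 4.1 with $\delta=\tau=\varepsilon/12$. All systems are then solved in $O(\sqrt\kappa\,\varepsilon^{-1/s})$ products, in any order. The constant depends only on $s$, and there is no factor $\log(1/\varepsilon)$.

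## 6. Conclusion

Chan and Wan proposed that the seed method exploits the effective rank of the right-hand sides automatically. For greedy seeds solved somewhat beyond the target tolerance, this is true up to an iterated logarithm. The worst-case number of seeds is $k\log^*k+O(k)$, and the same law governs the greedy reduced basis algorithm.

The total work is governed by the volume of an enclosing ellipsoid. For $\kappa\ge9$ and large dimension, no randomized method improves on the minimal residual seed method in the worst case over $A$, beyond the margins in Corollary 4.3. Rounding errors and the gains available for particular spectra lie outside this analysis.
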